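\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\one}{\mathbf{1}}

\title{Multidimensional Balanced Allocation with Monotone Local Rules:\\ How Many Choices Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If each ball joins the lightest of $d\ge2$ bins sampled from $n$, the gap between the maximum and the average load is $O(\log\log n)$, however many balls are thrown. When the balls are $0$-$1$ vectors, a criterion must say which bin is lightest, and both sums and maxima of loads have been proposed. We ask how good the best criterion is. We consider all \emph{monotone local} rules. These see the ball and the load vectors of the sampled bins, never penalize a bin for becoming lighter, and give at least a fair share to a bin that is lightest in every dimension.

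Fix $d$, the dimension $D$, and a ball distribution whose support is all vectors of weight exactly $f$ ($2\le f<D$) or all vectors of weight at most $f$ ($2\le f\le D$). We show that the optimal expected gap of a monotone local rule, in the worst case over the number $m$ of balls, is
\[
\Theta(\log n)\ \text{ if } d=2,\qquad \Theta(\sqrt{\log n})\ \text{ if } 3\le d\le f,\qquad \Theta(\log\log n)\ \text{ if } d>f .
\]
Thus such rules need exactly $f+1$ choices to recover the scalar bound. Minimizing a fixed nondecreasing score of a bin's own load gives gap $\Omega(\log n)$ for every fixed $d$.

A simple \emph{clipped sum} rule attains all three bounds for $m\le\exp(n^{0.08})$, and for every $m$ when $d=2$. A variant that periodically resets its clipping level, with a random phase, attains them for every $m$.
\end{abstract}

\section{Introduction}

Suppose that $m$ balls are placed one at a time into $n$ bins, each going to the least loaded of $d\ge2$ uniformly sampled bins. The heaviest bin then exceeds the average by $\ln\ln n/\ln d+O(1)$ with high probability. Azar et al.~\cite{abku} proved this for $m=n$, and Berenbrink et al.~\cite{bcsv} for all $m$. The scheme is attractive for two reasons. A ball needs to know only the loads of the bins it samples, and two samples already give the right order of magnitude.

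In the multidimensional problem of Broder and Mitzenmacher~\cite{bm}, a ball is a $0$-$1$ vector, such as the set of words in a document, and every dimension must be balanced across the bins. Their rule compares the maximum load over the populated dimensions of the ball. Narang, Dutta and Bhattacherjee~\cite{ndb} compare the sum of the loads over all dimensions, and take up the case $m\gg n$. We ask whether \emph{any} criterion of this kind keeps both advantages of the scalar scheme when $m\gg n$. The answer is no, and the number of choices needed is set by the number of populated dimensions.

\subsection{Rules for Bin Selection}\label{sec:model}

Let $V\subseteq\{0,1\}^D$ be either the set of vectors of weight exactly $f$, where $2\le f<D$, or the set of vectors of weight at most $f$, where $2\le f\le D$. The balls are independent, and equal $v\in V$ with probability $\pi_v>0$. This covers the uniform model of~\cite{bm,ndb}, its non-uniform versions with full support, and the binomial model of~\cite{ndb}, for which $f=D$. Put $\mu=\sum_v\pi_vv$, and write $j\in v$ if $v_j=1$.

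Throughout, $D$, $f$, $\pi$ and $d\ge2$ are fixed and $n$ is large. The positive constants $c,C$ may depend on the fixed parameters and may change from line to line. The norm $|\cdot|$ is Euclidean. Since $V$ spans $\mathbb R^D$,
\begin{equation}\label{eq:span}
\EE_v|\langle y,v\rangle|\ge c|y|\qquad\text{for all }y\in\mathbb R^D .
\end{equation}

Let $l_i(t)$ be the load vector of bin $i$ after $t$ balls, let $\bar l(t)$ be the average of these vectors, and put $x_i(t)=l_i(t)-\bar l(t)$. The gap is $\Gap(t)=\max_{i,j}x_{ij}(t)$.

Each ball samples $d$ \emph{candidates} independently and uniformly. A \emph{local rule} specifies the probability $\rho_t(s\mid v;a_1,\dots,a_d)$ that candidate $s$ receives the ball $v$ at step $t$, when the candidates have loads $a_1,\dots,a_d\in\ZZ^D$. The function $\rho_t$ may depend on $n$, on $t$, and on a random seed drawn in advance. The rule is \emph{monotone} if it satisfies two conditions.
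\begin{itemize}
\item[(M1)] $\rho_t(s\mid\cdot)$ is nonincreasing in every coordinate of $a_s$.
\item[(M2)] $\rho_t(s\mid\cdot)\ge1/d$ whenever candidate $s$ is strictly lighter than all other candidates in all $D$ dimensions.
\end{itemize}
A \emph{score rule} chooses uniformly among the candidates minimizing $F(a_s,v)$, where $F$ is nondecreasing in $a_s$ and does not change with time. Score rules are monotone. They include the criteria of~\cite{bm} and~\cite{ndb}.

\subsection{Summary of Key Results \& Techniques}

Define
\[
g(n)=\begin{cases}\ln n& \text{if }d=2,\\ \sqrt{\ln n}&\text{if }3\le d\le f,\\ \ln\ln n&\text{if }d>f.\end{cases}
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the infimum of $\sup_m\EE[\Gap(m)]$ over all monotone local rules is $\Theta(g(n))$. For every $d\ge 2$, every score rule has $\sup_m\EE[\Gap(m)]=\Omega(\log n)$.
\end{theorem}

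Table~\ref{tab} locates the parts of the proof. The lower bounds of order $\log n$ and $\sqrt{\log n}$ are met at some time in every window of $n\ln^2n$ steps after time $n^3$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Rules} & \textbf{Prior Lower Bound} & \textbf{Our Bound} & \textbf{Proof}\\ \hline
Monotone, $d=2$ & $\Omega(\log\log n)$ \cite{abku} & $\Theta(\log n)$ & \ref{thm:allm}, \ref{thm:lower}\\ \hline
Monotone, $3\le d\le f$ & $\Omega(\log\log n)$ \cite{abku} & $\Theta(\sqrt{\log n})$ & \ref{thm:allm}, \ref{thm:lower}\\ \hline
Monotone, $d>f$ & $\Omega(\log\log n)$ \cite{abku} & $\Theta(\log\log n)$ & \ref{thm:allm}, \S\ref{sec:abku}\\ \hline
Score, any fixed $d$ & $\Omega(\log\log n)$ \cite{abku} & $\Omega(\log n)$ & \ref{cor:score}\\ \hline
\end{tabular}
\caption{The optimal value of $\sup_m\EE[\Gap(m)]$ for local rules in fixed dimension.}\label{tab}
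\end{table}

The lower bounds come from an ambiguity. Suppose that $d\le f$ and that, for each $s$, candidate $s$ is much heavier than the others in dimension $s$. Some candidate must take the ball. This is harmless if the winner is below the average, and harmful if the winner is near the average and the others have fallen behind. The average performs a random walk, so a local rule cannot tell these situations apart. With two choices, a bin can use this to gain $K$ balls against typical partners, and a fraction $e^{-O(K)}$ of the bins do so. With more choices it needs atypical partners for each ball, and the fraction becomes $e^{-O(K^2)}$.

For the upper bounds, we use the second largest sampled load in each dimension as a substitute for the average. A candidate gets only bounded credit for lying below it, so a deep hole in one dimension cannot hide an overload in another. If $d>f$, some candidate is the strict maximum in no populated dimension, and this restores doubly exponential decay. The main work is to show that limiting the credit does not let the bins drift apart.

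\section{Related Work}

For scalar balls, Peres, Talwar and Wieder~\cite{ptw} obtained exponential tails by a potential function argument. Talwar and Wieder~\cite{tw} combined these tails with layered induction over a short final window, giving an expected gap of $O(\log\log n)$ for all $m$. The case $d>f$ of Lemma~\ref{lem:window} follows their argument. Los and Sauerwald~\cite{ls} study scalar comparisons corrupted by noise. In our setting the loads are known exactly, and the difficulty is that they are not totally ordered.

Broder and Mitzenmacher~\cite{bm} prove an $O(\log\log(nD))$ bound for their rule in the lightly loaded case. Narang et al.~\cite{ndb} state an $O(\log\log n)$ bound on the expected gap of the sum load rule for all $m$. That statement is incorrect, because a bound on the sum of a bin's deviations does not bound them individually. Section~\ref{sec:sum} shows that the gap of this rule diverges with $m$.

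The closest work on vector balls in the long run is that of Aru, Narayanan, Scott and Venkatesan~\cite{ansv}. Their \emph{best-of-two} rule compares inner products with the ball, as our rule does when $d=2$. For a fixed number of bins, they show that it keeps the bins within distance $O(\log T)$ up to time $T$. They also use a quadratic potential, as we do. We study the dependence on the number of bins. For signing sparse random binary vectors, which is a problem with two bins, Altschuler and Tikhomirov~\cite{at} determine the optimal online discrepancy over a horizon linear in the dimension.

Our exponential drift estimates are in the style of Hajek~\cite{hajek}. The observation that $f$ dimensions cannot veto all of $f+1$ candidates is familiar from voting by veto~\cite{mueller}.

\section{Clipped Sum $d$-choice Process}

\subsection{Markov Chain Specification}

Let $W\in[1,\infty]$. The rule $\Clip(W)$ places a ball $v$ as follows.
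\begin{itemize}
\item For $j\in v$, let $\sigma_j$ be the second largest of $a_{1j},\dots,a_{dj}$, counted with multiplicity.
\item Set $b_{sj}=\max(a_{sj},\sigma_j-W)$.
\item Choose uniformly among the candidates minimizing the \emph{clipped sum} $\sum_{j\in v}b_{sj}$.
\end{itemize}
Section~\ref{sec:allm} also uses a \emph{capped} version, in which $b_{sj}$ is replaced by $\min(b_{sj},a_{sj}+n)$. For $d=2$ both versions have $b_{sj}=a_{sj}$, and we then always take $W=\infty$.

\begin{lemma}
Both versions are monotone.
\end{lemma}
\begin{proof}
For given $\sigma_j$, the value $b_{sj}$ is a nondecreasing function of $a_{sj}$, the same for all $s$. This gives (M2). Now increase $a_{sj}$ continuously. Either $\sigma_j$ stays constant, or $\sigma_j=a_{sj}$. In the latter case $b_{sj}$ grows at rate $1$ and every other $b_{rj}$ at rate at most $1$. So $b_{sj}-b_{rj}$ never decreases, which gives (M1).
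\end{proof}

Subtracting $\bar l(t)$ from all loads does not affect the decision, so we compute clipped sums from the vectors $x_i$. If $\xi_i$ is the indicator that bin $i$ receives the ball, then
\[
x_i(t+1)=x_i(t)+(\xi_i-1/n)v,\qquad \sum_ix_i(t)=0 .
\]
We write $\Delta$ for the change in one step. Expectations of such changes are conditional on the past.

\subsection{Upper Bound On Gap}

We use two potentials. The first is $Q=\frac1n\sum_i|x_i|^2$, which controls the bulk of the bins.

\begin{lemma}\label{lem:Q}
Let $J$ be the largest amount by which clipping raises the sum of a candidate. For both versions of the rule,
\[
\EE[\Delta(nQ)]\le-\frac cn\sum_i|x_i|+f+2\EE[J],\qquad \EE[J]\le\frac{fdQ}{W},
\]
and $|\Delta(nQ)|\le C(1+\max_i|x_i|)$.
\end{lemma}
\begin{proof}
If bin $w$ wins, then $\Delta(nQ)=2\langle x_w,v\rangle+(1-1/n)|v|^2$, which gives the last claim. Let $X_1,\dots,X_d$ be the deviations of the candidates. They are independent with mean zero, and $\langle x_w,v\rangle\le\min_s\langle X_s,v\rangle+J$. By Jensen's inequality and~\eqref{eq:span},
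\[
\EE\min_s\langle X_s,v\rangle\le-\tfrac12\EE|\langle X_1-X_2,v\rangle|\le-\tfrac12\EE|\langle X_1,v\rangle|\le-c\,\EE|X_1| .
\]
Finally, with $r=\max_s|X_s|$ we have $J\le f(2r-W)^+\le fr^2/W$ and $\EE[r^2]\le dQ$.
\end{proof}

The second potential controls a bin that is far from the bulk. Let $\phi(y)=\min(\max(y,-W),fW)$, applied coordinatewise to vectors, and define
\[
\Phi(x)=\sum_{j=1}^D\int_0^{x_j}\phi(y)\,dy,\qquad h_W(x)=\sqrt{1+\Phi(x)}+\frac{\Phi(x)}W .
\]
Up to constant factors independent of $W$, we have $|\phi(x)|\asymp\min(|x|,W)$ and $\Phi(x)\asymp|x|\min(|x|,W)$. Considering $|x|\le W$ and $|x|>W$ separately gives, uniformly in $W$,
\begin{equation}\label{eq:h}
h_W(x)\asymp1+|x|,\qquad|\nabla h_W(x)|\le C,\qquad|\nabla h_W(x)|\ge c\ \text{ if }|x|\ge1 .
\end{equation}

\begin{lemma}\label{lem:drift}
There is a constant $C_1\ge1$ with the following property. If $M\ge1$, $Q\le M^2$, $W\ge C_1M$ and $|x_i|\ge C_1M$, then $\EE[\Delta h_W(x_i)]\le-c/n$ under $\Clip(W)$.
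\end{lemma}
\begin{proof}
Put $r=2dM$, and call a bin \emph{central} if its deviation has norm at most $r$. At most a fraction $1/(4d^2)$ of the bins are not central. Fix $v$ and put
\[
y=\langle\phi(x_i),v\rangle,\qquad y'=\sum_{j\in v}\max(x_{ij},-W).
\]
Then $y'\ge y$. If $y<0$, no populated coordinate of $x_i$ reaches $fW$, and so $y'=y$.

Suppose that one candidate is $i$ and the others are central. If $d\ge3$, then $|\sigma_j|\le r$. Hence the clipped sum of $i$ is within $fr$ of $y'$, and the other clipped sums lie in $[-fr,fr]$. These two conclusions also hold for $d=2$, where $W=\infty$. So $i$ loses if $y>2fr$ and wins if $y<-2fr$. In either case $i$ is not central.

Let $\alpha(v)=n\Pr[\xi_i=1\mid v]\in[0,d]$. It follows that $\alpha(v)\le d(d-1)/(4d^2)\le1/4$ if $y>2fr$, and that $\alpha(v)\ge d-1/4$ if $y<-2fr$. In all cases, therefore, $(\alpha(v)-1)y\le-|y|/2+CM$. Since $\phi$ is $1$-Lipschitz, \eqref{eq:span} gives
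\[
n\,\EE[\Delta\Phi(x_i)]\le\EE_v[(\alpha(v)-1)y]+C\le-c|\phi(x_i)|+CM .
\]
For large $C_1$ this is at most $-c|\phi(x_i)|/2$. As $h_W$ is a concave increasing function of $\Phi$, we get $n\,\EE[\Delta h_W(x_i)]\le-c|\nabla h_W(x_i)|/2$. Now apply~\eqref{eq:h}.
\end{proof}

We next show that the two potentials keep each other small. A \emph{run} starts from any state with $\max_i|x_i(0)|\le M_0/2$, where $M_0\ge M_*$. At step $t$ it uses $\Clip(W_t)$, where
\[
M_t=\max(M_*,\,M_0-\eta t/n),\qquad W_t=RM_t\quad(W_t=\infty\text{ if }d=2).
\]
The constants $R\ge C_1$ and $M_*\ge1$ will be large, and $\eta>0$ will be small in terms of them. Up to the end of Lemma~\ref{lem:regular}, no other constant depends on $R$, $M_*$, $\eta$ or $M_0$.

Let $\tau$ be the first time at which $Q(t)>M_t^2$. Define
\[
z_i(t)=\bigl(h_{W_t}(x_i(t))-BM_t\bigr)^+ .
\]
By~\eqref{eq:h}, we can choose the constant $B$ so that $z_i>0$ implies $|x_i|\ge C_1M_t$. Then $z_i(0)=0$, and
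\begin{equation}\label{eq:xz}
|x_i(t)|\le C(M_t+z_i(t)).
\end{equation}

\begin{lemma}\label{lem:product}
There are constants $\gamma,C_2>0$ such that $\Gamma_S(t)=\exp(\gamma\sum_{i\in S}z_i(t))$ satisfies $\EE[\Gamma_S(t);\,\tau\ge t]\le C_2^{|S|}$ for every set $S$ of bins and every $t$.
\end{lemma}
\begin{proof}
Suppose that $\tau>t$. Let $\delta_i$ be the change in $z_i$ caused by the next ball, with $M_t$ and $W_t$ held fixed. By~\eqref{eq:h}, $|\delta_i|\le C|\xi_i-1/n|$. Hence $\EE|\delta_i|\le C/n$, and $\sum_i|\delta_i|\le C_3$ for a constant $C_3$. If $z_i>C_3$, then $\EE[\delta_i]\le-c/n$ by Lemma~\ref{lem:drift}. Since $(\sum_{i\in S}\delta_i)^2\le C_3\sum_{i\in S}|\delta_i|$, for $\gamma\le1/C_3$ we obtain
\[
\EE\exp\Bigl(\gamma\sum_{i\in S}\delta_i\Bigr)\le1-\frac{(c\gamma-C\gamma^2)|S|}n+\frac Cn\#\{i\in S:z_i\le C_3\}.
\]

Now update the parameters. Lowering $W$ does not increase $\Phi$. On each of the three pieces of $\phi$, the derivative of $W^{-1}\int_0^y\phi$ with respect to $W$ is at least $-f^2/2$. So the update raises each $z_i$ by at most $CR\eta/n$. Choosing first $\gamma$ and then $\eta$ small, we get a constant $\kappa\in(0,1)$ such that, on $\{\tau>t\}$,
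\[
\EE[\Gamma_S(t+1)\mid\text{past}]\le\Bigl(1-\frac{\kappa|S|}n\Bigr)\Gamma_S(t)+\frac Cn\sum_{i\in S}\Gamma_{S\setminus\{i\}}(t).
\]
As $\Gamma_S(0)=1$, the lemma follows by induction on $t$, with $C_2=\max(1,C/\kappa)$.
\end{proof}

\begin{corollary}\label{cor:tail}
For all $t,k\ge0$ and $u\ge1$,
\begin{align*}
\Pr[\tau\ge t,\ \max_iz_i(t)\ge k]&\le C_2ne^{-\gamma k},\\
\Pr[\tau\ge t,\ \#\{i:z_i(t)\ge k\}\ge e^2C_2ne^{-\gamma k}+u]&\le e^{-u}.
\end{align*}
\end{corollary}
\begin{proof}
The probability that $\tau\ge t$ and at least $s$ bins have $z_i(t)\ge k$ is at most $\binom ns(C_2e^{-\gamma k})^s$. Take $s=1$ for the first bound. For the second, take $s=\lceil e^2C_2ne^{-\gamma k}+u\rceil$ and use $\binom ns\le(en/s)^s$.
\end{proof}

For a large constant $C_4$, call time $t$ \emph{regular} if
\[
Q(t)\le M_t^2,\qquad\max_iz_i(t)\le n^{0.1},\qquad\frac1n\sum_iz_i(t)^4\le C_4 .
\]
Let $\mathcal R_m$ be the event that the times $0,\dots,m$ are all regular.

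\begin{lemma}\label{lem:regular}
In every run, $\Pr[\mathcal R_m]\ge1-(m+1)\exp(-n^{0.09})$.
\end{lemma}
\begin{proof}
Apply Corollary~\ref{cor:tail} with $u=n^{0.1}$ and all integers $k\le n^{0.1}$. The terms $u$ contribute only $O(n^{-1/2})$ to $\frac1n\sum_i z_i^4$. So for each $t$, the probability that $\tau\ge t$ and one of the last two conditions fails is at most $\exp(-cn^{0.1})$.

For the first condition, put $Y_t=Q(t)/M_t^2$. At a regular time, Lemma~\ref{lem:Q} and~\eqref{eq:xz} give $|\Delta Y|\le Cn^{0.1}/(nM_t)$. Suppose also that $Y_t\ge1/2$. H\"older's inequality gives
\[
Q^3\le\Bigl(\frac1n\sum_i|x_i|\Bigr)^2\cdot\frac1n\sum_i|x_i|^4 .
\]
The last factor is at most $CM_t^4$, so $\frac1n\sum_i|x_i|\ge cM_t$. By Lemma~\ref{lem:Q},
\[
\EE[\Delta(nQ)]\le-cM_t+f+2fdM_t/R\le-cM_t/2
\]
once $R$ and $M_*$ are large. The decrease of $M_t$ adds at most $3\eta/(nM_t)$ to $Y$. For small $\eta$ we thus have $\EE[\Delta Y]\le-c/(nM_t)$, and hence $\EE[\exp(n^{0.7}\Delta Y)]\le1$.

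We have $Y_0\le1/4$. If $Y$ exceeds $1$ at the first irregular time, it must have climbed there from a value at most $2/3$, through regular times with $Y\ge1/2$. By optional stopping, such a climb starts at a given time with probability at most $\exp(-n^{0.7}/3)$. A union bound completes the proof.
\end{proof}

Fix $R$, $M_*$ and $\eta$ as above, with $R$ at least twice the constant in~\eqref{eq:xz}. Constants may depend on them from now on. Put $\lambda=\ln^2n$.

\begin{lemma}\label{lem:window}
Suppose that a run starts from empty bins with $M_0=M_*$, or that it has $M_t=M_*$ at some time $t\le m-\lceil\lambda n\rceil$. Then $\EE[\Gap(m);\,\mathcal R_m]=O(g(n))$.
\end{lemma}
\begin{proof}
Corollary~\ref{cor:tail} and~\eqref{eq:xz} give $\EE[\Gap(m)^2;\mathcal R_m]=O(\ln^2n)$. This settles $d=2$. For $d\ge3$, by Cauchy--Schwarz it is enough to show that $\Pr[\mathcal R_m,\ \Gap(m)>Cg(n)]\le n^{-1/2}$.

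Let $m_0=\max(0,m-\lceil\lambda n\rceil)$. The window $[m_0,m]$ has at most $2\lambda n$ steps, and $W=RM_*$ throughout it. By Corollary~\ref{cor:tail}, on $\mathcal R_m$ and outside an event of probability $O(1/n)$, every time $t$ in the window satisfies
\begin{equation}\label{eq:T}
\max_i|x_i(t)|\le C\ln n,\qquad\#\{i:|x_i(t)|\ge k\}\le Cne^{-ck}+\lambda\quad\text{for all }k\ge0 .
\end{equation}
We may also assume that
\begin{equation}\label{eq:P}
l_{ij}(m_0)\le\bar l_j(m)\qquad\text{for all }i,j .
\end{equation}
Indeed, either the bins are empty at time $m_0$, or the window has full length. In the latter case, Hoeffding's inequality shows that every average rises by at least $c\lambda$, except with probability $e^{-cn}$.

\medskip\noindent\textbf{Case 1: $3\le d\le f$.} Let $G=\lceil C'\sqrt{\ln n}\rceil$ and $r=G/(4f)$, and fix $i$ and $j$. Suppose that $x_{ij}\ge G$, that $i$ is a candidate for a ball with $j\in v$, and that all other candidates have deviations of norm at most $r$. Then every $\sigma_{j'}$ lies in $[-r,r]$. The clipped sum of $i$ is at least $G-(f-1)(r+W)>fr$, while the others are at most $fr$. So $i$ loses.

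Hence, from a state satisfying~\eqref{eq:T} and $x_{ij}\ge G$, the load $l_{ij}$ increases with probability at most
\[
\frac{d^2}n\Bigl(Ce^{-cr}+\frac\lambda n\Bigr)\le\frac{e^{-c'G}}n ,
\]
where $c'>0$ does not depend on $C'$. The probability of $G$ such increases in the window is at most $(2\lambda e^{-c'G})^G\le n^{-2}$, for large $C'$.

If $x_{ij}(m)\ge2G$, the last $G$ increases of $l_{ij}$ all started from a load of at least $\bar l_j(m)+G$. They therefore occurred while $x_{ij}\ge G$, and by~\eqref{eq:P} they occurred in the window. A union bound over $i$ and $j$ finishes this case.

\medskip\noindent\textbf{Case 2: $d>f$.} For each $j\in v$, at most one candidate exceeds $\sigma_j$. So some candidate exceeds none of these values, and its clipped sum is at most $\sum_{j\in v}\sigma_j$. Each term of the winner's clipped sum is at least $\sigma_j-W$. Therefore the winner's load is at most $\sigma_j+(f-1)W$ in every dimension $j\in v$.

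Fix $j$, and condition on the state at time $m_0$ and on the vectors of all balls in the window. This determines $\bar l_j(m)$ and leaves the candidates independent and uniform. Put
\[
\ell_k=\lceil\bar l_j(m)\rceil+k_0+k\lceil fW+1\rceil,\qquad
\beta_0=\frac1{24d^2\lambda},\qquad
\beta_{k+1}=\max\Bigl(12d^2\lambda\beta_k^2,\frac\lambda n\Bigr).
\]
Let $\nu_k(t)$ be the fraction of bins with $l_{ij}(t)\ge\ell_k$, which is nondecreasing in $t$. We can choose a positive integer $k_0=O(\ln\ln n)$ so that~\eqref{eq:T} implies $\nu_0(m)\le\beta_0$. By~\eqref{eq:P}, $\nu_k(m_0)=0$ for all $k$.

A bin can reach load $\ell_{k+1}$ only when two candidates have load at least $\ell_k$. While $\nu_k\le\beta_k$, the number of such steps is dominated by a binomial variable with mean at most $2\lambda nd^2\beta_k^2\le n\beta_{k+1}/6$. The Chernoff bound gives
\[
\Pr[\nu_k(m)\le\beta_k,\ \nu_{k+1}(m)>\beta_{k+1}]\le2^{-n\beta_{k+1}}\le2^{-\lambda}.
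\]
Until $\beta_k$ reaches $\lambda/n$, we have $12d^2\lambda\beta_k=2^{-2^k}$. So $\beta_k=\lambda/n$ for $k=\lceil\log_2\log_2n\rceil$. For this $k$, the probability that $\nu_k(m)\le\beta_k$ and some bin reaches $\ell_{k+1}$ is $O(\lambda^3/n)$. Finally, $\ell_{k+1}-\bar l_j(m)=O(\ln\ln n)$.
\end{proof}

\begin{theorem}\label{thm:fixed}
There is a constant $W$ such that $\Clip(W)$ has $\EE[\Gap(m)]=O(g(n))$ for all $m\le\exp(n^{0.08})$.
\end{theorem}
\begin{proof}
Take the run from empty bins with $M_0=M_*$, and apply Lemma~\ref{lem:window}. Since $\Gap(m)\le m$, Lemma~\ref{lem:regular} shows that the complement of $\mathcal R_m$ contributes $o(1)$.
\end{proof}

\subsection{Upper Bound On Gap for Arbitrary $m$}\label{sec:allm}

Over longer periods the process must also recover from rare bad states. The cap provides a crude bound at all times. Let $N_t=\sqrt{nQ(t)}$, so that $N_t\ge\max_i|x_i(t)|$.

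\begin{lemma}\label{lem:crude}
Start from empty bins and use the capped rule, with any sequence of values of $W$. Then, uniformly in $t$, $\EE[N_t^2]=O(n^4)$ and $\Pr[N_t>n^3/2]\le e^{-n}$.
\end{lemma}
\begin{proof}
Here $J\le fn$, so Lemma~\ref{lem:Q} gives $\EE[\Delta(N^2)]\le-cN/n+Cn$. By concavity of the square root, $\EE[\Delta N]\le-c/n$ when $N\ge Cn^2$. Also $|\Delta N|\le\sqrt f$. If $\theta$ is a small constant times $1/n$, then
\[
\EE[e^{\theta N_{t+1}}]\le(1-c/n^2)\,\EE[e^{\theta N_t}]+e^{Cn}.
\]
Hence $\EE[e^{\theta N_t}]\le e^{O(n)}$ for all $t$. Both claims follow from Markov's inequality.
\end{proof}

The \emph{restarted rule} is the capped rule with the following schedule. Its seed $\omega$ is uniform in $\{1,\dots,n^7\}$. Before time $\omega$ it uses $W=RM_*$. At each of the times $\omega,\omega+n^7,\omega+2n^7,\dots$ it begins the sequence $W_t$ afresh, with $M_0=n^3$. No ball is ever moved, and the rule is monotone and local. For $d=2$ the schedule has no effect, and the rule simply minimizes $\sum_{j\in v}a_{sj}$.

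\begin{theorem}\label{thm:allm}
The restarted rule has $\sup_m\EE[\Gap(m)]=O(g(n))$.
\end{theorem}
\begin{proof}
Fix $m$. With probability $O(n^{-2})$, the seed places a restart in $[m-n^5,m]$. By Lemma~\ref{lem:crude}, these seeds contribute $O(1)$.

Fix any other seed, and consider the last restart before $m$, or time $0$ if there is none. By Lemma~\ref{lem:crude}, the state at that time is a valid start for a run, except with probability $e^{-n}$. Couple the process with this run. At a regular time, clipping raises a load by at most $(2\max_i|x_i|-RM_t)^+\le Cn^{0.1}$, by~\eqref{eq:xz} and the choice of $R$. So the cap is inactive, and the two processes agree while the run is regular.

The sequence $M_t$ reaches $M_*$ within $n^4/\eta$ steps, so Lemma~\ref{lem:window} applies. The run lasts at most $n^7$ steps. By Lemma~\ref{lem:regular}, the exceptional events have total probability at most $\exp(-n^{0.08})$. They contribute $o(1)$, by Cauchy--Schwarz and Lemma~\ref{lem:crude}.
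\end{proof}

\section{Lower Bounds for Monotone Local Rules}

\subsection{Lower Bound for $d\le f$ and for Score Rules}

Fix a monotone local rule and condition on its seed. All estimates below are uniform in the rule and the seed. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-n^{c})$. The first three lemmas hold for every $d\ge2$.

\begin{lemma}\label{lem:block}
Consider an interval of $b\le n$ steps. Let a set $S$ of bins, a vector $v\in V$ and numbers $p_t\in[0,1]$ be determined at its start, and put $p=\sum_tp_t/n$. Call a bin of $S$ \emph{fresh} until it receives a ball in the interval. W.o.p.\ both of the following hold.
\begin{itemize}
\item[(i)] At least $c|S|-n^{2/3}$ bins are fresh at the end.
\item[(ii)] If, at each step $t$, each fresh bin had conditional probability at least $p_t/n$ of receiving a ball equal to $v$, then at least $cp|S|-2n^{2/3}$ bins of $S$ receive one such ball and no other ball.
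\end{itemize}
\end{lemma}
\begin{proof}
Count time from the start of the interval. Let $U_t$ be the number of fresh bins, and let $Y_t$ be the number of bins of $S$ that have received one ball $v$ and nothing else. Let $r_t$ be the conditional probability that a fresh bin receives $v$ at step $t$. A given bin receives a ball with probability at most $d/n$. So, with $q=1-d/n$, the processes
\[
q^{b-t}U_t\qquad\text{and}\qquad q^{b-t}Y_t-q^b\sum_{u<t}r_u
\]
are submartingales with increments $O(1)$. By Azuma's inequality, w.o.p.\ $U_b\ge q^b|S|-n^{2/3}$ and $Y_b\ge q^b\sum_ur_u-n^{2/3}$. We have $q^b\ge c$, and the hypothesis of (ii) implies $\sum_ur_u\ge pU_b$.
\end{proof}

Let $\Lambda$ be the lattice generated by $V$. It contains all load vectors. It also contains $f\ZZ^D$, because each $e_j-e_{j'}$ is a difference of two members of $V$ and some member has weight $f$.

\begin{lemma}\label{lem:decomp}
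There is an integer constant $L$ such that, for every integer $K\ge1$, each $y\in\Lambda$ with $\|y-LK\mu\|_\infty\le9K$ is a sum of at most $2LK$ members of $V$, repetitions allowed.
\end{lemma}
\begin{proof}
The lattice vector $y-\sum_v\lfloor LK\pi_v\rfloor v$ has maximum norm at most $9K+|V|$. Expanding it in a fixed basis of $\Lambda$, we can write it as $\sum_vk_vv$ with integers $|k_v|\le CK$, where $C$ does not depend on $L$. For large $L$, the integers $\lfloor LK\pi_v\rfloor+k_v$ are nonnegative and sum to at most $2LK$.
\end{proof}

Let $G$ be a positive integer with $G\le\epsilon\ln n$, where $\epsilon$ is a small constant on which $c$ and $C$ will not depend. Put $K=4fDG$. Starting at any time $t_0\ge n^3$, we divide time into three phases.
\begin{itemize}
\item The \emph{waiting phase} has $LKn$ steps and ends at time $t_1$. Put $A=\bar l(t_1)$.
\item The \emph{positioning phase} has $2LK$ blocks, each of $\lfloor n/(4L+4d)\rfloor$ steps.
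\item The \emph{climbing phase} has $2dK$ blocks of the same length and ends at time $t_2$.
\end{itemize}
Since $t_2-t_1\le Kn/2$, we have $A\le\bar l(t)\le A+(K/2)\one$ during the last two phases. Vector inequalities are coordinatewise.

Let $\mathcal E$ be the event that $\Gap(t)\le G$ for all $t\in[t_0,t_2]$. Call bin $i$ \emph{typical} if $\|x_i\|_\infty\le K/2$. On $\mathcal E$ we have $\sum_ix_{ij}^-=\sum_ix_{ij}^+\le nG$ for each $j$, so at least half of the bins are typical at each time.

Call a vector $z\in\Lambda$ \emph{low} if $A-8K\one\le z\le A-K\one$. In the last two phases, a low vector is strictly smaller in every dimension than the load of a typical bin.

\begin{lemma}\label{lem:low}
W.o.p., if $\mathcal E$ holds, then for every low $z$ at least $ne^{-CK}$ bins have load $z$ throughout the climbing phase.
\end{lemma}
\begin{proof}
At time $t_0$, at least $n/(2(K+1)^D)$ typical bins share a load $a$. Applying Lemma~\ref{lem:block}(i) $LK$ times, we find $ne^{-O(K)}$ of them that receive no ball in the waiting phase.

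By Hoeffding's inequality, w.o.p.\ $\|A-\bar l(t_0)-LK\mu\|_\infty\le1$. Then every low $z$ satisfies $\|z-a-LK\mu\|_\infty\le9K$. By Lemma~\ref{lem:decomp}, $z-a=v_1+\dots+v_N$ with $v_k\in V$ and $N\le2LK$.

A bin with load $a+v_1+\dots+v_{k-1}\le z$ is strictly lighter than all typical bins. It is the first candidate, with all others typical, with probability at least $2^{1-d}/n$. By (M2), it receives $v_k$ with probability at least $\pi_{v_k}2^{1-d}/(dn)$ at each step. Apply Lemma~\ref{lem:block}(ii) with $v_k$ in block $k$, for $k\le N$, and apply part (i) in all later blocks.

Each of these $O(K)$ applications loses a constant factor. For small $\epsilon$ all the sets have size at least $n^{0.9}$, so the additive errors are absorbed. There are $O(K^D)$ low vectors, and a union bound finishes the proof.
\end{proof}

Now assume $d\le f$, and let $v^*=e_1+\dots+e_f\in V$. For a base point $Z\in f\ZZ^D$, define $d$ paths by
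\[
a_s^k=Z+4Ke_s+kv^*\qquad(1\le s\le d,\quad 0\le k\le2K).
\]
Given a block of the climbing phase, let $\bar\rho$ be the average of $\rho_t$ over its steps. Call direction $s$ \emph{open} in the block if the following holds.
\begin{itemize}
\item For $d=2$: $\bar\rho(s\mid v^*;a_1^{2K},a_2^{2K})\ge1/2$.
\item For $d\ge3$: for every $k$ there are $k_1,\dots,k_d$ with $k_s=k$ such that $\bar\rho(s\mid v^*;a_1^{k_1},\dots,a_d^{k_d})\ge1/d$.
\end{itemize}
Some direction is open in every block. This is clear for $d=2$. For $d\ge3$, suppose that each $s$ had an index $k_s$ at which the condition fails. Then the $d$ probabilities at $(a_1^{k_1},\dots,a_d^{k_d})$ would sum to less than $1$.

Call $s$ \emph{exposed for $Z$} if it is open in at least $2K$ of the $2dK$ blocks. Every $Z$ has an exposed direction. Exposure depends only on $Z$ and the rule, and not on the outcome of the process.

Let $Z_s$ be obtained by rounding each coordinate of $A+2Ke_s-7K\one$ down to a multiple of $f$. The next lemma expresses the fact that the rule does not know the average.

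\begin{lemma}\label{lem:exposed}
With probability at least $1/d-o(1)$, some $s$ is exposed for $Z_s$.
\end{lemma}
\begin{proof}
Fix $s\ne1$, and choose $u,u'\in V$ with $u-u'=e_s-e_1$. The vector $nA$ is the sum of $t_1\ge n^3$ independent balls. Condition on the numbers of balls equal to each vector other than $u$ and $u'$. The number equal to $u$ is then binomial, with a fixed success probability and, w.o.p., $\Omega(n^3)$ trials. Increasing this number by $2Kn$ adds $2K(e_s-e_1)$ to $A$.

A binomial law is unimodal, so its total variation distance from its unit shift equals its largest atom, which is $O(n^{-3/2})$. Hence the laws of $Z_s$ and $Z_1$ are at distance $O(Kn^{-1/2})=o(1)$. It follows that
\[
\sum_s\Pr[s\text{ is exposed for }Z_s]\ge\sum_s\Pr[s\text{ is exposed for }Z_1]-o(1)\ge1-o(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le d\le f$. For every monotone local rule and every $t_0\ge n^3$, there is an $m\in[t_0,t_0+n\ln^2n]$ with $\EE[\Gap(m)]=\Omega(g(n))$. The implied constant does not depend on the rule or on $t_0$.
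\end{theorem}
\begin{proof}
Take $G=\lfloor\epsilon g(n)\rfloor$. Suppose that $s$ is exposed for $Z=Z_s$, which is known at time $t_1$. We show that w.o.p.\ $\mathcal E$ fails.

Coordinate $s$ of $Z-A$ lies in $(-5K-f,-5K]$, and its other coordinates lie in $(-7K-f,-7K]$. Hence $a_s^0$ is low, and so is every $a_r^k$ with $r\ne s$. On the other hand, since $v^*_s=1$, coordinate $s$ of $a_s^{2K}$ exceeds $A_s+K-f$. A bin with this load at time $t_2$ therefore gives $\Gap(t_2)>K/2-f>G$.

Assume $\mathcal E$. By Lemma~\ref{lem:low}, at least $ne^{-CK}$ bins begin the climbing phase with load $a_s^0$. We follow those that move one step along path $s$ in each of the first $2K$ open blocks, using Lemma~\ref{lem:block}(ii), and receive nothing in the other blocks, using part (i). It remains to estimate $p$ in an open block.

\medskip\noindent\textbf{Case 1: $d=2$.} Let $r$ be the other direction. We have $a_s^k\le a_s^{2K}$, and every typical bin has load at least $a_r^{2K}$. Apply (M1) to both candidates. In position $s$, a bin with load $a_s^k$ beats a typical partner with probability at least $\rho_t(s\mid v^*;a_1^{2K},a_2^{2K})$. So we may take
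\[
p_t=\tfrac12\pi_{v^*}\,\rho_t(s\mid v^*;a_1^{2K},a_2^{2K}),
\]
which gives $p\ge c$. Thus $ne^{-O(K)}$ bins complete the path.

\medskip\noindent\textbf{Case 2: $d\ge3$.} For the move from $a_s^k$, take $k_1,\dots,k_d$ from the definition of an open direction. By Lemma~\ref{lem:low}, each $a_r^{k_r}$ with $r\ne s$ is the load of at least $ne^{-CK}$ bins. So we may take
\[
p_t=\pi_{v^*}\,e^{-C(d-1)K}\rho_t(s\mid v^*;a_1^{k_1},\dots,a_d^{k_d}),
\]
which gives $p\ge e^{-O(K)}$. Thus $ne^{-O(K^2)}$ bins complete the path.

\medskip
In both cases, for small $\epsilon$ all these counts are at least $n^{0.9}$, so the additive errors in Lemma~\ref{lem:block} are absorbed. Some bin then has load $a_s^{2K}$ at time $t_2$, contradicting $\mathcal E$. By Lemma~\ref{lem:exposed}, $\mathcal E$ fails with probability at least $1/d-o(1)$. This holds for every seed.

The gap falls by at most $1/n$ per step. If $\mathcal E$ fails, the gap is therefore at least $G/2$ for at least $Gn/2$ times in $[t_0,t_2+Gn]$. This interval has length $O(Gn)$, so the average of $\EE[\Gap(m)]$ over it is $\Omega(G)$.
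\end{proof}

\begin{corollary}\label{cor:score}
For a score rule and any fixed $d\ge2$, the conclusion of Theorem~\ref{thm:lower} holds with $\ln n$ in place of $g(n)$.
\end{corollary}
\begin{proof}
Use only the paths $s=1,2$. Call $s$ open in every block if $F(a_s^{2K},v^*)\le F(a_{3-s}^{2K},v^*)$. The proof of Lemma~\ref{lem:exposed} is unchanged. If $s$ is open for $Z_s$, a bin with load $a_s^k$ scores no more than any typical bin. It therefore wins with probability at least $1/d$ against $d-1$ typical partners. So $p\ge c$, and we conclude as in Case 1, with $G=\lfloor\epsilon\ln n\rfloor$.
\end{proof}

\subsection{Lower Bound for $d>f$}\label{sec:abku}

Azar et al.~\cite{abku} show that every online algorithm placing $n$ scalar balls into $n$ bins, with $d$ uniform choices per ball, has maximum load at least $\ln\ln n/\ln d-O(1)$ with probability $1-o(1)$. Take $m=\lceil2n/\mu_1\rceil$. With probability $1-o(1)$, at least $n$ of the first $m$ balls populate dimension $1$. Conditionally on all randomness except the samples of the first $n$ such balls, a rule is an online algorithm for these balls. Since $\bar l_1(m)=O(1)$, we get $\EE[\Gap(m)]=\Omega(\ln\ln n)$. This completes the proof of Theorem~\ref{thm:main}.

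\subsection{Lower Bound for the Sum Load Rule}\label{sec:sum}

Suppose that the balls are uniform of weight exactly $f<D$, and let $m\ge n$. The rule of~\cite{ndb} then compares numbers of balls, so its decisions are independent of the vectors. Condition on the decisions, and let $i$ be a bin with at least $m/n$ balls. Then $x_{i1}(m)$ is a sum of independent terms bounded by $1$, with nonnegative mean and variance $s^2\ge cm/n$. Its fourth central moment is $O(s^4)$, so H\"older's inequality gives $\EE[x_{i1}(m)^+]\ge cs$. Hence $\EE[\Gap(m)]=\Omega(\sqrt{m/n})$.

\section{Conclusions \& Future Work}

In fixed dimension, the optimal gap of a monotone local rule has three different orders, with transitions at three choices and at $f+1$ choices. Extra choices help only if the candidates are assessed relative to one another, since every score rule has gap $\Omega(\log n)$.

The restrictions on the rule matter. If each bin keeps a separate counter for every $v\in V$, one can run $|V|$ scalar two-choice processes and obtain expected gap $O(\log\log n)$ by~\cite{tw}. When all balls have weight $f=D-1$, the number of balls in bin $i$ that miss dimension $j$ is $\frac1f\sum_kl_{ik}-l_{ij}$. In that case this scheme is a local rule, though not a monotone one.

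Three questions remain open. What can non-monotone local rules achieve when $2\le f\le D-2$? How do the bounds change when $D$ and $f$ grow with $n$? And does Theorem~\ref{thm:fixed} hold for all $m$ when $d\ge3$, without restarts?

\end{document}
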